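# Optimal Privacy Amplification by Sparse Channels via the Capacity of Binary Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a sparse channel can amplify the privacy of a worst-case mechanism with $n$ inputs that satisfies $\varepsilon$-local differential privacy (LDP). The channel may be designed for the mechanism, but has at most $k$ non-zero entries per column. For fixed $\varepsilon$, as $k$ and $n/k$ grow, the best LDP guarantee is asymptotically given by an optimization over binary channels of capacity at most $\log(n/k)/k$. If also $\log n=o(k)$, it is asymptotic to $\sinh(\varepsilon/2)\sqrt{8\log(n/k)/k}$. So the rate $1/k$ known for randomized response does not extend to general mechanisms. We also give bounds that match up to absolute constants for every $\varepsilon$ and every $n\ge2k$. The smallest mechanism whose LDP guarantee no such channel improves has $(1+o(1))2^{k+1}$ inputs. For Rényi privacy of finite order $\alpha>1$ and an unrestricted number of inputs, we find the optimal guarantee exactly.

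## I. Introduction

Post-processing cannot weaken a local differential privacy guarantee, and it can strengthen one even when the post-processing channel is not itself private. Grosse, Saeidian, Oechtering and Skoglund [1] showed that this can happen for very sparse channels. If $\varepsilon$-LDP randomized response is followed by a block-diagonal channel with uniform $k\times k$ blocks, its LDP parameter falls to
$$\log\Big(1+\frac{e^\varepsilon-1}{k}\Big).$$
They point out that their findings on sparse channels cover only randomized response, and they ask for methods that bound the output likelihood ratios of other systems.

This paper determines what sparse channels can guarantee for all mechanisms. We call a channel *$k$-sparse* if each output symbol can be caused by at most $k$ input symbols. The block channel above is $k$-sparse. Any such channel lets an observer narrow the original report down to $k$ candidates without error. We write $\varepsilon^*_\alpha(k,n)$ for the best Rényi-LDP guarantee of order $\alpha$ that a $k$-sparse channel, chosen with knowledge of the mechanism, achieves for the worst $\varepsilon$-LDP mechanism with $n$ inputs. Pure LDP is the case $\alpha=\infty$.

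### A. Contributions

Let $R(k,n):=\min\{1,\log(n/k)/k\}$.

- In Section III, we characterize the mechanisms whose LDP guarantee no $k$-sparse channel improves. The smallest has $(1+o(1))2^{k+1}$ inputs.
- In Section IV, we prove an approximate Carathéodory theorem in relative entropy, together with a converse. Their leading constants match as $k,n/k\to\infty$.
- Section V contains the main results.
  - For fixed $\varepsilon$ and $k,n/k\to\infty$,
$$\varepsilon^*_\infty(k,n)\sim\max\Big\{\log\frac{1+(e^\varepsilon-1)p}{1+(e^\varepsilon-1)q}:\ \mathsf C(p,q)\le R(k,n)\Big\},$$
where $\mathsf C(p,q)$ is the capacity of the binary channel with rows $(p,1-p)$ and $(q,1-q)$.
  - For all $\varepsilon>0$ and $n\ge2k$, $\sinh(\varepsilon^*_\infty/2)$ is within absolute constant factors of $\sqrt{R(k,n)}\sinh(\varepsilon/2)$.
- In Section VI, we compute $\sup_n\varepsilon^*_\alpha(k,n)$ exactly for $1<\alpha<\infty$. We also show that $\varepsilon^*_\alpha(k,n)$ has order $1/k-1/n$ for $k\le n$, with constants depending on $\alpha$ and $\varepsilon$.

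### B. Related Work

Amplification by a given channel has been bounded through mixing conditions [2], divergence contraction [1], and pointwise maximal leakage [3]. Contraction of Rényi-divergences is developed further in [4], and sparse channels are studied as mechanisms in their own right in [5]. Our lower bounds differ in that they hold for all sparse post-processing channels at once.

The closest technical result is due to Reis and Rothvoss [6]. Building on [7], [8], they show that a point in the convex hull of a subset of $[-1,1]^n$ is within $O(\sqrt{\log(2n/k)/k})$, in maximum norm, of an average of $k$ points of the subset. This order of magnitude is therefore known for sparse approximation. We allow unequal weights and obtain the sharp constant. We also measure the error in relative entropy, which gives the correct dependence on $\varepsilon$. Random matrices were used for lower bounds on sparse approximation in [9].

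Our upper bound adapts two ideas from discrepancy theory: moving along directions that do not increase a potential [10], and comparing a matrix with its diagonal, as in sub-isotropic rounding [11]. The rounding theorem of [11] loses a constant factor in the exponent, which we have to avoid.

The decomposition in Section II is the privacy blanket of [12]. Hiding a report among dummies is known from [13], and our Rényi upper bound is in the spirit of the analyses of shuffling in [12], [14]. Our contribution there is the matching converse.

## II. Preliminaries

All alphabets are finite, and logarithms are natural. We consider a Markov chain $W-X-Y$ with mechanism $M=P_{X|W}$ and channel $K=P_{Y|X}$. Symbols that $M$ never produces are discarded. Throughout, $\varepsilon>0$ and $\beta:=e^\varepsilon-1$. We write $d(p\|\theta)$ for the binary relative entropy. A distribution is *$k$-sparse* if its support has at most $k$ points.

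### A. Rényi-LDP and Sparse Channels

For $1<\alpha<\infty$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_yP(y)^\alpha Q(y)^{1-\alpha}$, and let $D_\infty$ be its limit. The largest $D_\alpha$ between two rows of $M$ is denoted by $\mathrm{RLDP}^{(\alpha)}(M)$, and $\mathrm{LDP}:=\mathrm{RLDP}^{(\infty)}$.

**Definition 1.** For $1<\alpha\le\infty$,
$$\varepsilon^*_\alpha(k,n):=\sup_M\,\inf_K\ \mathrm{RLDP}^{(\alpha)}(K\circ M),$$
where $M$ has at most $n$ inputs and $\mathrm{LDP}(M)\le\varepsilon$, and $K$ is $k$-sparse.

A *system with mean $\theta$* consists of a positive distribution $\mu$ on $\mathcal X$ and vectors $t_w\in[0,1]^{\mathcal X}$, one for each input $w$, with $\langle\mu,t_w\rangle=\theta$. It defines the $\varepsilon$-LDP mechanism
$$M(x|w)=\mu(x)\,\frac{1+\beta t_w(x)}{1+\beta\theta}.$$
Every $\varepsilon$-LDP mechanism has this form. Indeed, take $\mu(x)$ proportional to $\min_wM(x|w)$, and define $t_w$ by $1+\beta t_w(x)=M(x|w)/\min_{w'}M(x|w')$. The means agree because each row sums to one.

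For a channel $K$, put $\nu=K\circ\mu$ and $a_y(x)=\mu(x)K(y|x)/\nu(y)$, omitting outputs with $\nu(y)=0$. Then
$$\mu=\sum_y\nu(y)a_y,\qquad P_{Y|W=w}(y)=\nu(y)\,\frac{1+\beta\langle a_y,t_w\rangle}{1+\beta\theta}.\tag{1}$$
Conversely, any such decomposition of $\mu$ defines a channel $K(y|x)=\nu(y)a_y(x)/\mu(x)$. Hence $k$-sparse channels are exactly the decompositions of $\mu$ into $k$-sparse distributions. By (1),
$$\mathrm{LDP}(K\circ M)=\max_{y,w,w'}L\big(\langle a_y,t_w\rangle,\langle a_y,t_{w'}\rangle\big),\qquad L(p,q):=\log\frac{1+\beta p}{1+\beta q}.\tag{2}$$

### B. Binary Channels of Bounded Capacity

We use the min-max form of capacity, $\mathsf C(p,q)=\min_\theta\max\{d(p\|\theta),d(q\|\theta)\}$.

**Definition 2.** $\Psi(R):=\max\{L(p,q):p,q\in[0,1],\ \mathsf C(p,q)\le R\}$.

The function $\Psi$ is non-decreasing, and it equals $\varepsilon$ exactly when $R\ge\log2$. For $\delta\in(0,1)$, define
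$$S(z):=(1-\delta)z+\delta/2,\qquad\kappa:=\frac{1-\delta}{1+\beta\delta}.$$
The following facts are proved in Appendix D.

**Proposition 3.**

(a) $\sinh(\Psi(R)/2)\le2\sqrt R\,\sinh(\varepsilon/2)$.

(b) For $R\le1$, we have $\mathsf C\big(\frac{1+\sqrt R}2,\frac{1-\sqrt R}2\big)\le R$ and $\Psi(R)\ge\frac\beta{1+\beta}\sqrt R$.

(c) $d(S(p)\|S(\theta))\le(1-\delta)d(p\|\theta)$, and $L(S(p),S(q))\ge\kappa L(p,q)$ for $p\ge q$. Hence $\Psi((1-\delta)R)\ge\kappa\Psi(R)$.

(d) For fixed $\varepsilon$, $\Psi(R)\sim\sqrt{8R}\,\sinh(\varepsilon/2)$ as $R\to0$.

## III. Conditions for $\mathrm{LDP}(K\circ M)=\varepsilon$

We first ask when sparse channels give no amplification at all. Call $T\subseteq\mathcal X$ *tight* if there are inputs $w,w'$ with $t_w\equiv1$ and $t_{w'}\equiv0$ on $T$.

**Proposition 4.** We have $\mathrm{LDP}(K\circ M)=\varepsilon$ for all $k$-sparse $K$ if and only if, for some $x_0$, every set of size at most $k$ containing $x_0$ is tight.

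*Proof.* By (2), an output $y$ has likelihood ratio $e^\varepsilon$ exactly when the support of $a_y$ is tight. Every $x_0$ lies in some such support, so the condition is sufficient. If it fails, each $x$ lies in a non-tight set $T_x$ of size at most $k$. The channel that maps $x$ to a uniform element of $\{y:x\in T_y\}$ is then $k$-sparse, and none of its supports is tight. ∎

### A. Connection to Coverings

Let $n^*(k)$ be the smallest number of inputs of a mechanism satisfying Proposition 4. It does not depend on $\varepsilon$.

**Example 5 (Affine mechanism).** Let $\mu$ be uniform on $\mathbb F_2^k$, and let the $t_w$ be the $2^{k+1}-2$ non-constant affine functions into $\{0,1\}$. This is a variant of Hadamard response [15]. Any $k$ points lie in an affine hyperplane, so every set of size at most $k$ is tight.

This example is asymptotically the smallest.

**Theorem 6.** We have $2^k\le n^*(k)\le2^{k+1}-2$, and $n^*(k)\sim2^{k+1}$ as $k\to\infty$.

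*Proof.* Example 5 gives the upper bound. Appendix C derives the lower bounds from two coverings of the $(k-1)$-tuples of $\mathcal X$. ∎

## IV. Carathéodory-type Inequalities for Relative Entropy

By (2), we need a decomposition of $\mu$ in which *every* component nearly preserves all the means $\langle\mu,t_w\rangle$. Drawing $k$ independent samples does not give this. It produces bad components with positive probability, and a union bound costs $\log n$ where we want $\log(n/k)$.

**Theorem 7 (Sparse decomposition).** Let $\mu$ be a positive distribution, let $t_1,\dots,t_n\in[0,1]^{\mathcal X}$, and put $\theta_w=\langle\mu,t_w\rangle$. For any real $s,R>0$ and $\gamma\in(0,1)$, $\mu$ is a finite mixture of distributions $a$ that satisfy
$$d(\langle a,t_w\rangle\|\theta_w)\le R\ \text{ for all }w,\qquad|\operatorname{supp}a|\le s+\frac{2ne^{-\gamma sR}+2}{1-\gamma}.$$

*Proof.* If $\theta_w\in\{0,1\}$, then $t_w$ is constant and can be ignored. By splitting symbols into copies, we may assume that $s\mu(x)\le1$ for all $x$. Merging the copies afterwards preserves the means and does not enlarge supports.

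Let $J_w=\{z\in[0,1]:d(z\|\theta_w)\le R\}$. For each endpoint $z$ of this interval that lies in $(0,1)$, we have $d(z\|\theta_w)=R$. For each such pair $(w,z)$ and for $u\in[0,1]^{\mathcal X}$, define
$$r_{w,z}(x)=t_w(x)\frac z{\theta_w}+(1-t_w(x))\frac{1-z}{1-\theta_w},\qquad\Phi_{w,z}(u)=\prod_x\big(1+u_x(r_{w,z}(x)-1)\big).$$
Both are positive. Since $\langle\mu,r_{w,z}\rangle=1$ and $1+v\le e^v$, we have $\Phi_{w,z}(s\mu)\le1$. Using the concavity of the logarithm twice,
$$\log\Phi_{w,z}(u)\ge\sum_xu_x\Big[t_w(x)\log\frac z{\theta_w}+(1-t_w(x))\log\frac{1-z}{1-\theta_w}\Big].$$
In particular,
$$\textstyle\sum_xu_x=s\ \text{ and }\ \langle u,t_w\rangle=sz\quad\Longrightarrow\quad\Phi_{w,z}(u)\ge e^{sR}.\tag{3}$$

Let $F=\sum_{w,z}\Phi_{w,z}^\gamma$, and consider the compact set
$$\mathcal U=\Big\{u\in[0,1]^{\mathcal X}:\ \sum_xu_x=s,\ \ \langle u,t_w\rangle/s\in J_w\ \forall w,\ \ F(u)\le2n\Big\}.$$
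It contains $s\mu$, so $s\mu$ is a finite mixture of extreme points of the convex hull of $\mathcal U$. These points belong to $\mathcal U$. It remains to bound the support of such a point $u$, since we can then take $a=u/s$.

Let $I=\{x:0<u_x<1\}$. Call $(w,z)$ *active* if $\langle u,t_w\rangle=sz$. By (3), the number $b$ of active pairs is at most $2ne^{-\gamma sR}$. We claim that
$$(1-\gamma)|I|\le b+2.\tag{4}$$
At most $s$ coordinates of $u$ equal one, so (4) proves the theorem.

Restrict all derivatives to the coordinates in $I$, and let $g_{w,z}=\nabla\log\Phi_{w,z}(u)$. The Hessian of $\log\Phi_{w,z}$ is diagonal with entries $-g_{w,z}(x)^2$. Therefore
$$\nabla^2F(u)=\gamma(\gamma Q-D),\qquad Q=\sum_{w,z}\Phi_{w,z}(u)^\gamma\,g_{w,z}g_{w,z}^T,$$
where $D$ is the diagonal part of $Q$.

Let $I_1=\{x\in I:D_{xx}>0\}$ and $I_0=I\setminus I_1$. For $x\in I_0$, all $r_{w,z}(x)$ equal one, so $F$ does not depend on $u_x$. On $I_1$, the positive semidefinite matrix $D^{-1/2}QD^{-1/2}$ has trace $|I_1|$. Thus at most $\gamma|I_1|$ of its eigenvalues are $1/\gamma$ or larger. It follows that $\nabla^2F(u)$ is negative definite on a subspace $V_1\subseteq\mathbb R^{I_1}$ of dimension at least $(1-\gamma)|I_1|$.

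If (4) fails, then $V_1\oplus\mathbb R^{I_0}$ has dimension greater than $b+2$. It therefore contains some $v\ne0$ orthogonal to the all-ones vector, to $\nabla F(u)$, and to $t_w$ for every active pair. The function $h\mapsto F(u+hv)$ is constant if $v\in\mathbb R^{I_0}$, and otherwise has a strict local maximum at zero. The remaining constraints are unchanged along $v$ or hold for small $|h|$ by continuity. So $u\pm hv\in\mathcal U$ for small $h>0$, which contradicts extremality. ∎

The next theorem shows that the exponent in Theorem 7 is asymptotically optimal.

**Theorem 8 (Converse).** For each $\delta\in(0,1)$ there is $K_\delta$ with the following property. Suppose that $k\ge K_\delta$ and $n/k\ge K_\delta$. Let $R=R(k,n)$ and $\rho=\delta\sqrt R/2$, and let $\mathsf C(p_0,q_0)\le R$. Then there is a system with uniform $\mu$, at most $n$ inputs and at most $n$ symbols, such that every $k$-sparse distribution $a$ satisfies
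$$\max_w\langle a,t_w\rangle\ge S(S(p_0))-\rho,\qquad\min_w\langle a,t_w\rangle\le S(S(q_0))+\rho.$$

*Proof.* The construction combines a change of measure with a net for halfspaces; see Appendix A. ∎

**Remark 9.** Consider approximating a point in the convex hull of a subset of $[-1,1]^n$ by a convex combination of $k$ points of the subset. If $n/k\to\infty$ and $\log n=o(k)$, the worst-case error in maximum norm is
$$(1+o(1))\sqrt{2\log(n/k)/k}.$$
To see this, write the points as $(2t_w(x)-1)_w$. The upper bound follows from Pinsker's inequality and Theorem 7, with the parameters used for (6) below. For the lower bound, apply Theorem 8 to the two solutions $p_0>q_0$ of $d(\cdot\|\frac12)=R$, for which $p_0-q_0\sim\sqrt{2R}$.

When $n/k$ is bounded, we use an explicit system instead.

**Example 10 (Hartley mechanism).** For $w,x\in\mathbb Z_n$, let $H_w(x)=\cos(2\pi wx/n)+\sin(2\pi wx/n)$. These vectors are orthogonal with squared norm $n$, and $H_0\equiv1$. Take $\mu$ uniform, $t_0\equiv\frac12$, and $t_w=\frac12+H_w/\sqrt8$ for $w\ne0$. Every $k$-sparse distribution $a$ satisfies
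$$\frac1n\sum_w\langle a,t_w-t_0\rangle^2=\frac18\Big(\|a\|_2^2-\frac1n\Big)\ge\frac18\Big(\frac1k-\frac1n\Big).\tag{5}$$

## V. Optimal Privacy Amplification for Pure LDP

Let $\delta\in(0,1)$ and $n\ge k\ge4/\delta^2$. Apply Theorem 7 with $s=(1-\delta)k$ and $\gamma=1-\delta$, and choose $R$ so that $2ne^{-\gamma sR}=\delta^2k/2$. The supports then have size at most $k$. In a system all the means $\theta_w$ agree, so each pair $(\langle a,t_w\rangle,\langle a,t_{w'}\rangle)$ has capacity at most $R$. By (2),
$$\varepsilon^*_\infty(k,n)\le\Psi\Big(\frac{\log(n/k)+\log(4/\delta^2)}{(1-\delta)^2k}\Big).\tag{6}$$

**Theorem 11.** Fix $\varepsilon>0$. As $k\to\infty$ and $n/k\to\infty$,
$$\varepsilon^*_\infty(k,n)\sim\Psi\Big(\frac{\log(n/k)}k\Big).$$
If in addition $\log n=o(k)$, then
$$\varepsilon^*_\infty(k,n)\sim\sinh(\varepsilon/2)\sqrt{\frac{8\log(n/k)}k}.$$

*Proof.* Let $R=R(k,n)$. Since $\Psi$ is constant beyond $\log2$, we have $\Psi(R)=\Psi(\log(n/k)/k)$. Fix $\delta$. The argument of $\Psi$ in (6) is eventually at most $(1-\delta)^{-3}\log(n/k)/k$. Proposition 3(c) then gives $\varepsilon^*_\infty\le\kappa^{-3}\Psi(R)$.

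For the converse, apply Theorem 8 to a pair $p_0\ge q_0$ attaining $\Psi(R)$. The function $z\mapsto\log(1+\beta z)$ is $\beta$-Lipschitz on $[0,1]$. By (2) and Proposition 3(b) and (c),
$$\varepsilon^*_\infty\ge\kappa^2\Psi(R)-\beta\delta\sqrt R\ge\big(\kappa^2-(1+\beta)\delta\big)\Psi(R).$$
Now let $\delta\to0$. The second statement follows from Proposition 3(d). ∎

Amplification is most needed when $\varepsilon$ is large, so we also give bounds that are uniform in all parameters.

**Theorem 12.** There is an absolute constant $c>0$ such that, for all $\varepsilon>0$, $k\ge1$ and $n\ge2k$,
$$c\sqrt{R(k,n)}\ \le\ \frac{\sinh(\varepsilon^*_\infty(k,n)/2)}{\sinh(\varepsilon/2)}\ \le\ 9\sqrt{R(k,n)}.$$

*Proof.* The upper bound exceeds one if $k<16$ or $R(k,n)=1$. Otherwise, (6) with $\delta=\frac12$ and Proposition 3(a) bound the ratio by $4\sqrt{\log(16n/k)/k}$. This suffices because $\log(16n/k)\le5\log(n/k)$. The lower bound is proved in Appendix B. ∎

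**Remark 13.** These results do not rely on large output alphabets. By Carathéodory's theorem, at most $|\mathcal X|$ of the components $a_y$ are needed to represent $\mu$. So the channel can have no more outputs than inputs. The mechanisms in the lower bounds have at most $n$ outputs. Moreover, those bounds hold for each $k$-sparse distribution separately. They therefore apply to any channel with even one non-zero column that has at most $k$ non-zero entries.

## VI. Optimal Privacy Amplification for RLDP

For finite $\alpha$, rare outputs with a large likelihood ratio are tolerated, and amplification remains possible however many inputs there are. Let $\varphi(p,q)=(1+\beta p)^\alpha(1+\beta q)^{1-\alpha}$. By (1),
$$e^{(\alpha-1)D_\alpha(P_{Y|W=w}\|P_{Y|W=w'})}=\frac1{1+\beta\theta}\sum_y\nu(y)\,\varphi\big(\langle a_y,t_w\rangle,\langle a_y,t_{w'}\rangle\big).\tag{7}$$
Draw $k$ independent uniform points from $[0,1]$. Let $U_\theta$ and $V_\theta$ be the fractions of them that fall in $[0,\theta]$ and $[1-\theta,1]$, respectively.

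**Theorem 14.** For all $\varepsilon>0$, $1<\alpha<\infty$ and $k\ge1$,
$$\sup_n\varepsilon^*_\alpha(k,n)=\max_{\theta\in[0,1]}\frac1{\alpha-1}\log\frac{\mathbb E\,\varphi(U_\theta,V_\theta)}{1+\beta\theta}.$$
This guarantee is achieved by releasing the multiset formed by $X$ and $k-1$ independent samples from $\mu$. For fixed $\alpha$ and $\varepsilon$, it equals $\alpha v(\varepsilon)/k+O(k^{-3/2})$, where
$$v(\varepsilon)=\begin{cases}2\tanh^2(\varepsilon/2),&\varepsilon\le\log3,\\(e^\varepsilon-1)/4,&\varepsilon>\log3.\end{cases}$$

*Proof.* The function $\varphi$ is jointly convex, and $\partial_p\partial_q\varphi\le0$.

For the stated channel and $y\sim\nu$, the distribution $a_y$ is the empirical distribution of independent $X_1,\dots,X_k\sim\mu$. In (7), replace the values $t_w(X_i)$ and $t_{w'}(X_i)$ by conditionally independent Bernoulli variables with those means. By Jensen's inequality, the expectation does not decrease.

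We now have $k$ independent pairs with Bernoulli$(\theta)$ marginals. The expectation is affine in the probability that a given pair equals $(1,1)$, and the slope is non-positive because $\partial_p\partial_q\varphi\le0$. Lowering each of these probabilities to its minimum, $\max\{0,2\theta-1\}$, yields $(U_\theta,V_\theta)$. This proves the upper bound.

For the converse, let $\theta\in(0,1)$ be rational, and let $N\ge k$ be such that $\theta N$ is an integer. Take $\mu$ uniform on $N$ symbols, and let the $t_w$ be the indicators of all sets of size $\theta N$. Order the symbols uniformly at random, and let $t,t'$ indicate the first and the last $\theta N$ of them.

The function $a\mapsto\mathbb E\,\varphi(\langle a,t\rangle,\langle a,t'\rangle)$ is convex and invariant under permutations. Among $k$-sparse distributions, it is therefore minimized by a uniform distribution on $k$ points. Averaging (7) over $(t,t')$ shows that, for every $k$-sparse channel, the sum in (7) is at least this minimum for some pair of inputs. The minimum tends to $\mathbb E\,\varphi(U_\theta,V_\theta)$ as $N\to\infty$. Continuity in $\theta$ completes the converse.

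Finally, $\mathbb E(U_\theta-V_\theta)^2=2\min\{\theta,1-\theta\}/k$, and the third absolute central moments of $U_\theta$ and $V_\theta$ are $O(k^{-3/2})$ uniformly in $\theta$. By Taylor expansion at $(\theta,\theta)$, the quantity being maximized is
$$\frac\alpha k\cdot\frac{\beta^2\min\{\theta,1-\theta\}}{(1+\beta\theta)^2}+O(k^{-3/2}).$$
The main term is largest at $\theta=\min\{\frac12,\frac1\beta\}$, where it equals $\alpha v(\varepsilon)/k$. ∎

**Proposition 15.** Fix $\varepsilon>0$ and $1<\alpha<\infty$. For $1\le k\le n$, $\varepsilon^*_\alpha(k,n)$ lies between two positive multiples of $1/k-1/n$, with factors depending only on $\alpha$ and $\varepsilon$.

*Proof.* All likelihood ratios lie in $[e^{-\varepsilon},e^\varepsilon]$, so $D_\alpha$ is comparable to the $\chi^2$-divergence. By (1), it is therefore comparable to $\sum_y\nu(y)\langle a_y,t_w-t_{w'}\rangle^2$. Averaging (5) over $y$ gives the lower bound.

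For the upper bound, first decompose $\mu$ into vertices of the polytope of distributions $a$ for which $\langle a,t_w\rangle$ does not depend on $w$, as in the study of perfect privacy [16]. There are at most $n$ equality constraints, so the vertices are $n$-sparse.

Then apply pivotal steps [17]. While there are $j>k$ support points, take the two smallest masses $m_1,m_2$. Give their sum to one of the two points, chosen with probability proportional to its mass. This is a martingale, so its final law is a decomposition of $\mu$. One step adds at most $4m_1m_2\le4/j^2$ to $\mathbb E\langle a,t_w-t_{w'}\rangle^2$. The total is at most $4\sum_{j=k+1}^nj^{-2}\le4(1/k-1/n)$. ∎

**Example 16.** Consider the regime of [1, Example 12], where $n=mk$ and both $m\ge2$ and $\varepsilon$ are fixed. Randomized response followed by the block channel has an LDP parameter of order $1/n$. By Theorem 12, every $\varepsilon$-LDP mechanism with $n$ inputs can be amplified to $O(1/\sqrt n)$, and some cannot be amplified beyond this order. For fixed finite $\alpha$, the optimal order is $1/n$.

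So the convergence to perfect privacy observed in [1] is available for every mechanism, and it needs far fewer than linearly many non-zero entries per column. For fixed $\varepsilon$ and $n\ge2k$, Theorem 12 shows that $\varepsilon^*_\infty(k,n)\to0$ if and only if $k/\log n\to\infty$.

Sparsity guarantees a short list containing the original report. We make no claim about accuracy in a particular estimation task. The leading constant of $\varepsilon^*_\infty$ for bounded $n/k$ and the exact value of $n^*(k)$ remain open.

## Appendix A: Proof of Theorem 8

Put $\ell=kR=\min\{k,\log(n/k)\}$, which is large when $K_\delta$ is large. Below, $C_\delta$ denotes constants depending only on $\delta$.

Choose $\theta_0$ with $d(p_0\|\theta_0),d(q_0\|\theta_0)\le R$, and let $p,q,\theta$ be the images of $p_0,q_0,\theta_0$ under $S$. They lie in $[\delta/2,1-\delta/2]$. By Proposition 3(c), both $d(p\|\theta)$ and $d(q\|\theta)$ are at most $(1-\delta)R$.

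Let $N=\lceil4k/\delta^2\rceil$, so that $N\le n$ for large $K_\delta$. Under $\mathbb P$, let $B\in\{0,1\}^N$ have independent Bernoulli$(\theta)$ coordinates.

**A tail bound for arbitrary weights.** We claim that every $k$-sparse distribution $a$ satisfies
$$\min\big\{\mathbb P(\langle a,B\rangle\ge p),\ \mathbb P(\langle a,B\rangle\le q)\big\}\ge\frac\delta{64}\,e^{-(1-\delta)\ell-C_\delta\sqrt\ell}.\tag{8}$$
Choose $k$ coordinates containing the support of $a$, and obtain $\mathbb P'$ by changing their parameter to $p$. Under $\mathbb P'$, the variable $Z=\langle a,B\rangle-p$ has mean zero and variance $\sigma^2=p(1-p)\|a\|_2^2$. Also,
$$\mathbb E'Z^4\le3\sigma^4+p(1-p)\|a\|_2^4\le\frac{2\sigma^4}{p(1-p)}.$$
Hölder's inequality gives $(\mathbb E'|Z|)^2\ge\sigma^6/\mathbb E'Z^4$. The Cauchy–Schwarz inequality gives $\mathbb E'|Z|=2\mathbb E'Z_+\le2\sigma\sqrt{\mathbb P'(Z>0)}$. Hence
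$$\mathbb P'(Z>0)\ge p(1-p)/8\ge\delta/32.$$

Under $\mathbb P'$, the log-likelihood ratio $\Lambda=\log(d\mathbb P'/d\mathbb P)$ has mean $kd(p\|\theta)\le(1-\delta)\ell$. Its variance is
$$kp(1-p)\log^2\frac{p(1-\theta)}{\theta(1-p)}\le C_\delta k(p-\theta)^2\le C_\delta\ell,$$
where the last step is Pinsker's inequality. By Chebyshev's inequality, $\Lambda\le(1-\delta)\ell+C_\delta\sqrt\ell$ outside an event of $\mathbb P'$-probability at most $\delta/64$. The first bound in (8) now follows from $\mathbb P(Z>0)=\mathbb E'[e^{-\Lambda}\mathbb 1\{Z>0\}]$. The second follows in the same way, using $q$ and $-Z$.

**Selecting the inputs.** Let $\bar B$ be the average of the coordinates of $B$, and let $\mathcal G=\{B:|\bar B-\theta|\le\rho\}$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c)\le2e^{-2N\rho^2}\le2e^{-2\ell}$. For large $\ell$, both events in (8) therefore have conditional probability at least $\tau:=e^{-(1-\delta/2)\ell}$ given $\mathcal G$.

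We use the net theorem in the following form [18]. Given a distribution on a finite subset of $\mathbb R^N$ and $\tau\in(0,\frac12)$, there are $O(N\tau^{-1}\log(1/\tau))$ points of that subset that meet every closed halfspace of probability at least $\tau$. The implied constant is absolute.

Applied to the conditional law on $\mathcal G$, this gives a set $\mathcal W\subseteq\mathcal G$ that meets both events in (8) for every $k$-sparse $a$. For large $\ell$,
$$|\mathcal W|\le C_\delta k\ell e^{(1-\delta/2)\ell}\le ke^\ell\le n.$$

**Equalizing the means.** For $B\in\mathcal W$, define $t_B(x)=S(B_x-\bar B+\theta)$. These values lie in $[0,1]$ because $\rho\le\delta/2$. Every $t_B$ has mean $S(\theta)$ under the uniform distribution, so we obtain a system. Finally, $|\langle a,t_B\rangle-S(\langle a,B\rangle)|\le\rho$ for every distribution $a$, which gives both inequalities. ∎

## Appendix B: Proof of the Lower Bound in Theorem 12

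Write $R=R(k,n)$. We use the following two facts:
$$e^{\varepsilon^*_\infty}\ge1+h\ \Longrightarrow\ 2\sinh\frac{\varepsilon^*_\infty}2\ge\frac h{\sqrt{1+h}}\quad(h\ge0),\qquad2\sinh\frac\varepsilon2\le\min\{\beta,\sqrt\beta\}.\tag{9}$$

**The case $\beta R\ge1$.** Let $s=\min\{k,1+\lfloor\log_4(n/2k)\rfloor\}$, so that $s\ge kR/3$. Take $G=\lceil k/s\rceil$ disjoint groups of $2s$ symbols, with $\mu$ uniform. Let the $t_w$ be the indicators of all $s$-element sets that lie within one group. The number of inputs is $G\binom{2s}s\le2k4^{s-1}\le n$. The mean is $\theta=1/(2G)\ge s/(4k)\ge R/12$.

For any $k$-sparse $a$, some group contains at most $s$ support points. So $\langle a,t_{w'}\rangle=0$ for some $w'$. The average of all the $t_w$ is the constant vector $\theta$, so $\langle a,t_w\rangle\ge\theta$ for some $w$. Thus (9) applies with $h=\beta R/12\ge1/12$. The bound follows since $h/\sqrt{1+h}\ge\sqrt{h/13}$.

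**The case $\beta R<1$.** Say that a system has *$k$-spread* $\Delta$ if $\max_{w,w'}\langle a,t_w-t_{w'}\rangle\ge\Delta$ for every $k$-sparse $a$.

For all $n'\ge2k'$, there is a system with uniform $\mu$, at most $n'$ inputs and symbols, and $k'$-spread $c_1\sqrt{R(k',n')}$, where $c_1\in(0,1)$ is absolute. If $k'$ and $n'/k'$ are both at least $K_{1/4}$, Theorem 8 with $\delta=\frac14$ and the pair from Proposition 3(b) gives spread $\frac5{16}\sqrt{R(k',n')}$. Otherwise $R(k',n')\le K_{1/4}/k'$, and Example 10 gives spread $1/(4\sqrt{k'})$.

Put $b=\max\{1,\beta\}$ and $G=\min\{k,\lceil\beta\rceil\}$. Since $R\ge(\log2)/k$, we have $\beta<2k$. Hence $b/2\le G\le2b$ and $GR\le2$. Let $k'=\lfloor k/G\rfloor$ and $n'=\lfloor n/G\rfloor$. Then $n'/k'\ge\lfloor n/k\rfloor\ge\max\{2,\sqrt{n/k}\}$, so $R(k',n')\ge GR/2\ge bR/4$. Take a system as above with $k'$-spread $\Delta=c_1\sqrt{bR}/2$.

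On $G$ copies of its alphabet, with uniform $\mu$, define
$$t_{(j,w)}(j',x)=\mathbb 1\{j=j'\}\,\frac{1+t_w(x)}2.$$
This is a system with at most $n$ inputs and symbols. Let $a$ be $k$-sparse. Some copy $j$ contains at most $k'$ support points. Let $m$ be the mass of that copy under $a$.

- If $m\ge1/(4G)$, two inputs belonging to copy $j$ have inner products $p,q$ with $a$ that satisfy $p-q\ge m\Delta/2$ and $q\le m$.
- If $m<1/(4G)$, any input belonging to copy $j$ gives $q<1/(4G)$. Any input belonging to the heaviest copy gives $p\ge1/(2G)$.

In both cases,
$$e^{L(p,q)}-1=\frac{\beta(p-q)}{1+\beta q}\ge\frac\Delta2\cdot\frac\beta{4G+\beta}\ge\frac{c_1}{36}\min\{\beta,\sqrt\beta\}\sqrt R.$$
The last expression is less than one. Taking it as $h$ in (9) completes the proof. ∎

## Appendix C: Proof of Theorem 6

An indexed family of subsets of $\mathcal X$ is a *$j$-cover* if every $j$-tuple of symbols lies in some member. A $0$-cover is a non-empty family.

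Let $r=k-1$, and take a system with $n$ inputs and a symbol $x_0$ as in Proposition 4. The sets $\{t_w=1\}$ with $t_w(x_0)=1$ form an $r$-cover $\mathcal F_1$, whose members have measure at most $\theta$. The sets $\{t_w=0\}$ with $t_w(x_0)=0$ form an $r$-cover $\mathcal F_0$, whose members have measure at most $1-\theta$. The two families use different inputs, and $0<\theta<1$. A union bound for $r$ independent samples from $\mu$ gives
$$n\ge|\mathcal F_1|+|\mathcal F_0|\ge\theta^{-r}+(1-\theta)^{-r}\ge2^k.\tag{10}$$

To gain the factor two, we use a standard degree argument (compare [19]). *If all members of a $j$-cover have measure less than $\frac12$ under some distribution, there are at least $2^{j+1}-1$ members.* Indeed, some symbol lies in fewer than half of the members. The members containing it form a $(j-1)$-cover, and the claim follows by induction.

Fix $j$, put $s=2^{j+1}-1$, and let $r\to\infty$. We may assume that $n\le2^{r+2}$. Then (10) gives $\min\{\theta,1-\theta\}\ge2^{-1-2/r}$, so $|\theta-\frac12|\le1/r$.

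Draw $r-j$ independent samples from $\mu$, and let $\mathcal I$ consist of the members of $\mathcal F_1$ that contain all of them. This is a $j$-cover. Let $T$ be the intersection of its members. If $\mu(T)>2/r$, condition $\mu$ on the complement of $T$. Each member of $\mathcal I$ then has measure at most
$$\frac{1/2+1/r-\mu(T)}{1-\mu(T)}<\frac12,$$
so $|\mathcal I|\ge s$.

Consequently, $|\mathcal I|<s$ is possible only if all samples fall in an intersection of fewer than $s$ members that has measure at most $2/r$. This has probability at most $n^s(2/r)^{r-j}=o(1)$. Hence
$$|\mathcal F_1|\,\theta^{r-j}\ge\mathbb E|\mathcal I|\ge(1-o(1))s.$$
The same holds for $\mathcal F_0$ with $1-\theta$ in place of $\theta$. Adding the two bounds and using convexity,
$$n\ge(1-o(1))\,s\,2^{r-j+1}=(1-o(1))(1-2^{-j-1})\,2^{k+1}.$$
Since $j$ is arbitrary, the theorem follows. ∎

## Appendix D: Proof of Proposition 3

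(a) Write $z=\sin^2\omega_z$ with $\omega_z\in[0,\pi/2]$. By the Cauchy–Schwarz inequality,
$$(1+\beta p)(1+\beta q)\ge e^\varepsilon\big(\sqrt{p(1-q)}+\sqrt{q(1-p)}\big)^2.$$
For $p>q$, this gives
$$\sinh\frac{L(p,q)}2=\frac{\beta(p-q)}{2\sqrt{(1+\beta p)(1+\beta q)}}\le\sinh\frac\varepsilon2\cdot\sin(\omega_p-\omega_q).$$
Jensen's inequality gives $\cos^2(\omega_p-\omega_\theta)\ge e^{-d(p\|\theta)}$. So $d(p\|\theta)\le R$ implies $|\sin(\omega_p-\omega_\theta)|\le\sqrt R$, and likewise for $q$. The claim follows because $|\sin|$ is subadditive.

(b) Use $d(p\|\frac12)\le(2p-1)^2$, together with $L(p,q)\ge\beta(p-q)/(1+\beta)$ for $p\ge q$.

(c) The first inequality follows from the joint convexity of $d$. For the second, note that $1+\beta S(z)\le(1+\beta\delta)(1+\beta z)$. Thus
$$L(S(p),S(q))=\int_q^p\frac{(1-\delta)\beta}{1+\beta S(z)}\,dz\ge\kappa L(p,q).$$

(d) By Taylor's theorem, $d(z\|\theta)=(z-\theta)^2/(2\xi(1-\xi))$ for some $\xi$ between $z$ and $\theta$. So $d(z\|\theta)\le R$ implies $|z-\theta|\le\sqrt{2R\theta(1-\theta)}+o(\sqrt R)$, uniformly in $\theta$. For fixed $\theta\in(0,1)$, this is attained on both sides of $\theta$. Therefore
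$$\Psi(R)=\sqrt{8R}\,\max_\theta\frac{\beta\sqrt{\theta(1-\theta)}}{1+\beta\theta}+o(\sqrt R).$$
The maximum is $\sinh(\varepsilon/2)$, attained at $\theta=1/(e^\varepsilon+1)$. ∎
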